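# Extinction Time of Virus Spreading in Random Geometric Networks of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a stochastic SIS infection lasts in a random geometric graph (RGG) on the $d$-dimensional torus, when the mean degree is asymptotic to $\alpha\log n$ and a fixed fraction of the $n$ nodes is initially infected. Let $R$ be the limit of the mean degree times the ratio of the infection and recovery rates. For $R<1$, the extinction time is $n^{\gamma+o(1)}$, where $\gamma$ is given by a variational formula. For $R>1$, it is superpolynomial. When $R<1$, the exponent never exceeds $2$, and it is positive exactly when $R$ lies above the spectral threshold, which we also identify. If $d\le3$, the exponent exceeds $1$ for $R$ close to $1$. If $d\ge4$, it vanishes for all $R<1$ precisely when $\alpha$ is at least a critical value. These results give design conditions for the connectivity radius that are sharp to leading order.

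## I. Introduction

A basic question about a network is how quickly it gets rid of an infection. Wang et al. [2] and Ganesh et al. [3] showed that extinction is fast when the spectral radius of the adjacency matrix is below the ratio of the recovery and infection rates. In [1], Preciado and Jadbabaie used this condition to choose the connectivity radius of an RGG in the connectivity regime, where the mean degree grows like $\log n$. The condition is only sufficient, so it does not say what happens when the radius is larger.

Later work on RGGs has dealt with very small or large infection rates. At constant degree, Ménard and Singh [4] proved that the infinite RGG has an extinction phase. For $d\ge2$, Can [5] proved survival for an exponentially long time when the infection rate times the mean degree exceeds a large constant. Schapira and Valesin [6] obtained an exponential rate at constant degree, for infection rates above the critical rate of the integer line. Physicists predict that, below the epidemic threshold, rare favorable regions keep a disordered system active for a polynomial time [7], [8]. This is called a *Griffiths phase*, and Lee et al. [9] proposed that it can begin at the spectral threshold.

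In this paper, we establish this phase for RGGs in the connectivity regime and compute its exponent. Let the mean degree be $N\sim\alpha\log n$, let the recovery rate be one, and let the infection rate be $\beta\sim R/N$. We show that the spectral radius is asymptotic to $\Lambda(\alpha)N$, for a variational constant $\Lambda(\alpha)\ge1$. Starting from a fixed positive fraction of infected nodes, the extinction time behaves as follows.

| Range of $R$ | Extinction time |
|---|---|
| $R<1/\Lambda(\alpha)$ | of order $\log n$, as in [3] |
| $1/\Lambda(\alpha)<R<1$ | $n^{\gamma+o(1)}$, with $0<\gamma\le2$ |
| $R>1$ | larger than every power of $n$ |

The middle range is nonempty for every $\alpha$ if $d\le3$, and only for $\alpha$ below a critical value if $d\ge4$. The exponent comes from maximizing the lifetime of a dense region over all density profiles that occur in the graph. The usual rare-region estimate treats such a region as homogeneous, and it never gives an exponent above $1$. We prove that, for $d\le3$, the true exponent exceeds $1$ when $R$ is close to $1$.

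Section II describes the model and collects preliminary estimates. Section III computes and bounds the lifetime of a single dense region. Section IV treats the whole network, proves the main result (Theorem 5), and applies it to the choice of the radius.

## II. Stochastic Virus Spreading in Random Geometric Graphs

In this section, we describe the dense regions of an RGG, the spreading model, and its mean-field limit. The dimension $d\ge1$ is fixed. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

### A. Random Geometric Graphs and Density Profiles

Place $n$ independent uniform points on the unit torus, and join two of them when their distance is at most $r$ [12]. Let $V^{(d)}$ be the volume of the unit ball, and put $N=nV^{(d)}r^d$. We assume that
$$N/\log n\to\alpha\in(0,\infty).\tag{1}$$

We rescale space so that the connection ball has volume one. Its radius is denoted by $r_0$ and its indicator by $K$. The nodes then have density $N$. W.h.p. they can be placed between two Poisson processes of intensities $(1\pm n^{-1/3})N$. The quantities we study are monotone in the node set, so we assume from now on that the nodes form a Poisson process of intensity $(1+o(1))N$.

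Let $B_L$ be the ball of radius $L$ about the origin. A *profile* is an integrable function $\rho\ge1$ on some $B_L$, extended by zero. Its *entropy* is
$$H(\rho)=\int_{B_L}h(\rho),\qquad h(x)=x\log x-x+1.$$
We write $\mu(\rho)$ for the norm of the operator on $L^2$ with kernel $\sqrt{\rho(x)}K(x-y)\sqrt{\rho(y)}$. For finite sets $X_N\subset B_L$, the notation $X_N\to\rho$ means that $N^{-1}\sum_{x\in X_N}\delta_x$ converges weakly to $\rho\,dx$.

**Lemma 1.**

*(a) If $H(\rho)\le1/\alpha$, there are random balls in the torus whose node sets, after translation, converge to $\rho$ in probability.*

*(b) There are partitions of the torus into cubes of side $o(1)$ with the following property. Let $\rho^{(n)}$ equal, on each cube, its number of nodes divided by $N$ times its volume. On events of probability tending to one, for all fixed $k$ and $L$,*
$$\int_U h(\rho^{(n)})\le1/\alpha+o(1),\tag{2}$$
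*uniformly over unions $U$ of $k$ balls of radius $L$ with $\operatorname{diam}U\le3\log^3n$.*

*Proof.* (a) The profile $\rho_m=1+(1-1/m)(\rho-1)$ has entropy strictly below $1/\alpha$. Apply Cramér's theorem to the Poisson counts in a fine partition of a ball. The ball lies in a given weak neighborhood of $\rho_m$ with probability at least $e^{-N(H(\rho_m)+o(1))}\ge n^{-1+c}$. There are $n^{1-o(1)}$ disjoint balls, so w.h.p. one of them does. Now let $m\to\infty$ slowly.

(b) Use cubes of side approximately $1/m$. There are $n^{1+o(1)}$ families of at most $m^{3d}$ cubes with diameter at most $4\log^3n$. By Cramér's theorem, a given family has entropy above $1/\alpha+1/m$ with probability at most $n^{-1-\alpha/m+o(1)}$. Take a union bound, and let $m\to\infty$ slowly. ∎

### B. The Spreading Model

We use the continuous-time SIS model of [3], also called the contact process. An infected node transmits to each neighbor at rate $\beta$ and recovers at rate $\delta$. We choose the time unit so that $\delta=1$, and assume that
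$$\beta N\to R\in(0,\infty).\tag{3}$$
The set of infected nodes at time $t$ is $\xi_t$.

The process is built from independent Poisson recovery marks and transmission arrows [13]. It is monotone, self-dual and additive, the last meaning that the process started from a union is the union of the processes. Call an event *decreasing* if it is preserved by adding marks and deleting arrows. Harris' inequality states that decreasing events are positively correlated.

For a finite node set $X$, let $T$ be the extinction time when all nodes start infected, and let $\tau(X)=\mathbb E T$. Restarting from full infection at regular intervals gives
$$\tau(X)\le \frac{t}{\mathbb P(T\le t)},\qquad \mathbb P(T>t)\le2^{\,1-t/(2\tau(X))}.\tag{4}$$

A node is *silenced* during a unit time interval if it has a recovery mark and no outgoing arrow in that interval. This is a decreasing event. If $\beta\deg x\le\Delta$ for all $x$, then any $m$ given nodes are silenced with probability at least $e^{-(1+\Delta)m}$.

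**Lemma 2.** *Consider a finite geometric graph with $\beta\deg x\le\Delta$ for all $x$.*

*(a) If $\beta\deg x\le R_1<1$ outside a set $F$, there is $c=c(R_1,d)>0$ such that*
$$\mathbb P(x\in\xi_t)\le e^{-ct}+e^{-c\operatorname{dist}(x,F)}.$$
*The first term can be omitted if $\xi_0\subset F$.*

*(b) If $|\xi_0|\le C_0N$, then $\mathbb P\big(\big||\xi_t|-\mathbb E|\xi_t|\big|>\varepsilon N\big)\le e^{-cN}$ for large $N$. Here $c$ depends only on $\Delta,C_0,t,\varepsilon$.*

*Proof.* (a) The probabilities $q_x=\mathbb P(x\in\xi_t)$ satisfy $\dot q_x\le-q_x+\beta\sum_{y\sim x}q_y$. If $R_1e^{cr_0}\le1-c$, each term of the bound is a supersolution outside $F$. The second term equals one on $F$.

(b) By additivity, the martingale $\mathbb E[\,|\xi_t|\mid\xi_s]$ has jumps of size at most $e^{\Delta t}$. They occur at rate at most $(1+\Delta)|\xi_s|$. Comparison with independent pure birth processes gives $\sup_{s\le t}|\xi_s|\le2C_0e^{\Delta t}N$, except with probability $e^{-cN}$. Bernstein's inequality for martingales completes the proof. ∎

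### C. The Mean-Field Equation

For a profile $\rho$, the mean-field equation on $B_L$ is
$$\partial_tu=(1-u)f_u-u,\qquad f_u=R\,K*(\rho u),\qquad 0\le u\le1.\tag{5}$$
This equation preserves order. The solution started from $1$ therefore decreases to the largest equilibrium, which we call $w$. Part (c) of the next lemma is standard (see [14]), but we need its proof later.

**Lemma 3.** *Let $X_N\to\rho$.*

*(a) Uniformly on $X_N$, $\beta\deg x-RK*\rho(x)\to0$. The spectral radius satisfies $\lambda_{\max}(X_N)/N\to\mu(\rho)$.*

*(b) If $\xi_0\to\rho u_0$, then $\xi_t\to\rho u_t$ in probability, where $u$ solves (5). If $\xi_0=X_N$, then $\mathbb P(x\in\xi_t)-u_t(x)\to0$ uniformly in $x$.*

*(c) We have $w\ne0$ if and only if $R\mu(\rho)>1$. For each $\varepsilon>0$, $u_t\to w$ in $L^1(\rho)$, uniformly over initial data with $\int\rho u_0\ge\varepsilon$.*

*Proof.* (a) The first claim holds because $\rho$ gives uniformly small mass to thin spherical shells. For the second, we count closed walks as in [1]. If $A$ is the adjacency matrix and $k\ge2$, then $N^{-k}\operatorname{tr}A^k$ converges to the trace of the $k$-th power of the limiting operator. Now use $\operatorname{tr}A^{2k+2}/\operatorname{tr}A^{2k}\le\lambda_{\max}^2\le(\operatorname{tr}A^{2k})^{1/k}$, and let $k\to\infty$.

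(b) Tested against a continuous function, the empirical measure of $\xi_t$ evolves by its drift plus a martingale of variance $O(1/N)$. Limit points are dominated by $\rho$, and $K$ is continuous almost everywhere, so they solve (5). The solution is unique by Gronwall's inequality. As in (a), the infection rate at $x$ is then uniformly close to $f_u(x)$, which gives the second claim.

(c) Equilibria satisfy $u/(1-u)=f_u$, so a nonzero equilibrium is positive throughout $B_L$. For an equilibrium $u\le w$, the symmetry of $K$ gives
$$\int\rho\,uw\Big(\frac1{1-w}-\frac1{1-u}\Big)=0.\tag{6}$$
Hence $u=0$ or $u=w$. If $w\ne0$, then
$$R\langle\rho w,K*(\rho w)\rangle>\int\rho w^2,\tag{7}$$
so $R\mu(\rho)>1$. Conversely, if $R\mu(\rho)>1$, small multiples of the principal eigenfunction of $u\mapsto f_u$ are subsolutions. The solutions started from them increase to a nonzero equilibrium, which must be $w$. Finally, iterating $\partial_tu\ge-Cu+f_u$ shows that $u_1\ge c(\varepsilon)>0$ on $B_L$. The uniform convergence follows by comparison. ∎

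## III. Analysis of Extinction in a Dense Region

In this section, we compute the lifetime of a region with profile $\rho$. Extinction is a large deviation from (5), so the answer is a quasi-potential in the sense of [16]. Clancy [10] studied such quasi-potentials for SIS models with finitely many types.

An *extinction path* of duration $t$ consists of functions $u\in[0,1]$ and $a,b\ge0$ on $B_L\times[0,t]$ such that
$$\partial_su=a-b,\qquad u(\cdot,0)=1,\qquad u(\cdot,t)=0.$$
Here $a$ and $b$ are the fluxes of infections and recoveries. With $\ell(a,m)=a\log(a/m)-a+m$, define
$$S(\rho)=\inf\int_0^t\!\!\int\rho\,\big[\ell(a,(1-u)f_u)+\ell(b,u)\big]\,dx\,ds.\tag{8}$$
The infimum runs over all durations and all extinction paths. We write $S_R$ when the dependence on $R$ matters.

### A. Extinction in Bounded Time

**Lemma 4.** *Let $X_N\to\rho$.*

*(a) For every fixed $t$, $\mathbb P(T\le t)\le e^{-N(S(\rho)-o(1))}$.*

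*(b) For every $\varepsilon>0$, there is $t$ such that $\mathbb P(T\le t)\ge e^{-N(S(\rho)+\varepsilon)}$ for large $N$.*

*Proof.* (a) We use the weak convergence method [15]. Let $\mathbb Q$ be the law conditioned on $T\le t$, and let $a_x,b_x$ be its jump rates. Write $\xi_x$ for the indicator that $x$ is infected. The relative entropy of $\mathbb Q$ is
$$-\log\mathbb P(T\le t)=\mathbb E_{\mathbb Q}\sum_x\int_0^t\Big[\ell\Big(a_x,(1-\xi_x)\beta\sum_{y\sim x}\xi_y\Big)+\ell(b_x,\xi_x)\Big]ds.$$
This is $O(N)$, since all nodes may recover without transmitting. As $a\le\ell(a,m)+2m$, the expected number of jumps under $\mathbb Q$ is also $O(N)$.

The empirical measure of infected nodes thus has bounded expected variation in time. Along a subsequence it converges in law, in $L^1$ in time and weakly in space. We may assume that the flux measures $N^{-1}\sum_xa_x\delta_x\,ds$ and $N^{-1}\sum_xb_x\delta_x\,ds$ converge jointly with it.

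The martingale terms have variance $O(1/N)$, so the limit satisfies the balance equation and both endpoint conditions. As in Lemma 3(b), the reference intensities converge to $\rho(1-u)f_u$ and $\rho u$. Relative entropy is jointly lower semicontinuous, and its finiteness forces the limiting fluxes to have densities. The limit is therefore a random extinction path, and Fatou's lemma gives (a).

(b) Take a path of duration $t$ and cost $I<S(\rho)+\varepsilon/2$, and fix a small $\nu>0$. Partition $B_L$ into cells so small that $f_u$ oscillates by at most $\nu$ on each cell. We also require that the cells meeting the boundary of any connection ball have total $\rho$-mass at most $\nu$.

Replace $(u,a,b)$ by its $\rho$-weighted cell averages, and mix the result with the constant triple $(\frac12,0,0)$, giving the latter weight $\nu$. Call the outcome $(\hat u,\hat a,\hat b)$. Let $\hat f$ be the supremum of $f_u$ on each cell, plus $C\nu$. The function $\ell$ is jointly convex and $\partial_m\ell\le1$. Hence the new triple has cost at most $I+O(\nu)$ when $\hat f$ is used as the infection rate.

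Consider independent two-state chains at the nodes, with infection rate $\hat f$, recovery rate $1$, and initial marginals $\hat u(\cdot,0)$. Changing the rates to $\hat a/(1-\hat u)$ and $\hat b/\hat u$ produces the marginals $\hat u$, at relative entropy at most $N(I+O(\nu))$. Under the changed law, the law of large numbers shows that w.h.p.:

- at every node and time, $\beta$ times the number of infected neighbors is at most $\hat f$;
- only $O(\nu)N$ nodes are healthy at time $0$ or infected at time $t$.

By the entropy inequality, this event has probability at least $e^{-N(I+O(\nu))}$ under the original rates. On it, the SIS process with the same initial state stays below the independent chains in the natural coupling. We silence the exceptional nodes at times $0$ and $t$. Additivity and Harris' inequality then give $\mathbb P(T\le t+1)\ge e^{-N(I+O(\nu))}$. ∎

Suppose that $\rho$ dominates translates of profiles $\rho_1,\dots,\rho_k$ supported on disjoint balls. The processes confined to these balls are independent, and all of them must die if the whole process dies. Lemma 4 therefore gives
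$$S(\rho)\ge S(\rho_1)+\dots+S(\rho_k).\tag{9}$$

### B. Lifetime of a Profile

We next show that allowing more than a bounded time does not make extinction much cheaper. To cut a dense region out of the network in Section IV, we need this time to be independent of where the cut is made.

**Lemma 5.** *Fix a small $\varepsilon>0$, and consider one of two cases:*

*(i) $\rho$ is a profile on $B_L$, $R$ is arbitrary, and $L_1=L$;*

*(ii) $\rho\ge1$ on $\mathbb R^d$, $\int h(\rho)<\infty$, $R<1$, and $L_1$ is sufficiently large.*

*There is $t<\infty$ such that the following holds, in case (ii) for all large $L$ with the same $t$. Let $X_N\to\rho1_{B_L}$. Let $\pi_N$ be the probability that the process on $X_N$ started from $X_N\cap B_{L_1}$ dies by time $t$. Then an infection started from at least $\varepsilon N$ nodes of $B_{L_1}$ is w.h.p. alive at time $e^{-C\varepsilon N}/\pi_N$. The constant $C$ depends only on $\sup RK*\rho$.*

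*Proof.* Let $\eta$ start from $X_N\cap B_{L_1}$, and let $\zeta\subset\eta$ start from any subset of size at least $\varepsilon N$. We first find $t_1\ge1$ and $c>0$, independent of $L$, such that for large $N$
$$\mathbb E|\eta_s\setminus B_{L_1}|\le\varepsilon N\quad(s\ge t_1),\qquad \mathbb P(|\eta_{t_1}\setminus\zeta_{t_1}|>\varepsilon N)\le e^{-cN}.\tag{10}$$
In case (i), the first bound is trivial. The second follows from Lemmas 3(b), 3(c) and 2(b).

In case (ii), $RK*\rho$ is bounded and tends to $R$ at infinity. Thus Lemma 2(a) applies outside a fixed ball $B_{L_0}$, and
$$\mathbb P(x\in\eta_s)\le\min\big(e^{-cs}+e^{-c(|x|-L_0)},\;e^{-c(|x|-L_1)}\big).$$
Summing over $x$ gives the first bound, when $L_1$ and then $t_1$ are large.

The same supersolutions apply to (5) on $\mathbb R^d$. Its largest equilibrium $w^\infty$ therefore decays exponentially. By dominated convergence, $\mathbb E|\eta_{t_1}|/N\le\int\rho w^\infty+\varepsilon/4$ for large $t_1$, any $L$, and large $N$.

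The equilibria $w^L$ on $B_L$ increase to an equilibrium on $\mathbb R^d$. If $w^\infty\ne0$, truncating it in (7) shows that $w^L\ne0$ for large $L$. Identity (6) then gives $w^L\uparrow w^\infty$. Confine $\zeta$ to one large fixed ball and apply Lemma 3. For large $t_1$, this gives $\mathbb E|\zeta_{t_1}|/N\ge\int\rho w^\infty-\varepsilon/4$. Lemma 2(b) now proves the second bound in (10).

Silencing all of $B_{L_1}$ shows that $\pi_N\ge e^{-C_1N}$ whenever $t\ge1$, with $C_1$ independent of $L$. Choose an integer $k\ge C_1/c$, and put $t=kt_1+1$. We claim that, for $1\le j\le k$,
$$\mathbb P\big(|\eta_{t_1}\setminus\zeta_{t_1}|\le\varepsilon N,\ |\zeta_{jt_1}\cap B_{L_1}|<\varepsilon N\big)\le2e^{C\varepsilon N}\pi_N.\tag{11}$$
To see this, condition at time $t_1$ and silence $\eta_{t_1}\setminus\zeta_{t_1}$. By Harris' inequality, the left side is at most $e^{C\varepsilon N}\,\mathbb P(|\eta_{jt_1}\cap B_{L_1}|\le2\varepsilon N)$. The event $|\eta_{jt_1}\setminus B_{L_1}|\le2\varepsilon N$ is decreasing and has probability at least $1/2$. Apply Harris' inequality again, and silence the at most $4\varepsilon N$ remaining nodes. This proves (11).

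Now divide time into windows of length $t_1$. At the start of each window, restart $\eta$ from all of $B_{L_1}$, and restart $\zeta$ from the nodes of $B_{L_1}$ infected in the actual process $\xi$. The window *fails* if these two processes differ at more than $\varepsilon N$ nodes at its end.

Let $J$ be the first index with $|\xi_{Jt_1}\cap B_{L_1}|<\varepsilon N$. Before time $Jt_1$, each window fails with conditional probability at most $e^{-cN}$. Either the first window fails, or the last $k$ windows before $Jt_1$ all fail, or an event as in (11) begins in one of those windows. Hence
$$\mathbb P(J\le m)\le e^{-cN}+m\big(e^{-ckN}+2ke^{C\varepsilon N}\pi_N\big).$$
Since $e^{-ckN}\le\pi_N$, the lemma follows after increasing $C$. ∎

**Theorem 1.** *If $\rho$ is a profile and $X_N\to\rho$, then $N^{-1}\log\tau(X_N)\to S(\rho)$. An infection started from a fixed positive fraction of $X_N$ lasts w.h.p. at least $e^{N(S(\rho)-o(1))}$.*

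*Proof.* The upper bound follows from (4) and Lemma 4(b). The lower bounds follow from Lemma 5(i) and Lemma 4(a), on letting $\varepsilon\to0$. ∎

Theorem 1 holds for every sequence with $\beta N\to R$. A diagonal argument therefore shows that $S_R(\rho)$ is continuous in $R$. It is also nondecreasing in $R$, by monotonicity of the process.

### C. Analytical Bounds for the Lifetime

The mean-field equilibrium determines $S$ up to a factor of two.

**Theorem 2.** *For every profile $\rho$,*
$$\int\rho\,\big[-\log(1-w)-w\big]\le S(\rho)\le-\int\rho\log(1-w^2).\tag{12}$$
*In particular, $S(\rho)>0$ if and only if $R\mu(\rho)>1$. If $R\le1$, then $S(\rho)\le2H(\rho)$.*

*Proof.* Start from full infection, and let $q_x=\mathbb P(x\in\xi_t)$. By self-duality, an infection path from time $0$ to time $2t$ passes through $(x,t)$ with probability $q_x^2$. Harris' inequality gives $\mathbb P(T\le2t)\ge\prod_x(1-q_x^2)$. Apply Lemmas 3(b) and 4(a), and let $t\to\infty$. This proves the upper bound in (12).

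For the entropy bound, put $g=w-\frac12\log(1-w^2)$. The inequality $e^{2w}\le(1+w)/(1-w)$ gives $e^g-1\le w/(1-w)=f_w$. Since $\rho g\le h(\rho)+e^g-1$,
$$\int\rho w-\frac12\int\rho\log(1-w^2)\le H(\rho)+\int f_w\le H(\rho)+R\int\rho w.$$
For $R\le1$, this yields $S\le2H$.

We prove the lower bound in a form that we will use again. Let $0\le\rho'\le\rho$, and now let $w$ be a positive equilibrium for the density $\rho'$. Put
$$i=\rho'w,\qquad f=RK*i=\frac w{1-w},\qquad\theta=\min(u/w,1).$$
For every real $p$,
$$\ell(a,m)\ge-pa+m(1-e^{-p}),\qquad\ell(b,m)\ge pb+m(1-e^{p}).$$
We take
$$p=\log\frac{1-\theta w}{1-w}+\tilde p,$$
where $\tilde p$ is bounded, vanishes where $\theta=1$, and is such that $p\ge0$. Since $\ell\ge0$, we may replace the weight $\rho$ in (8) by $\rho'$. Also $f_u\ge RK*(i\theta)$. Integrating the first term of $p$ against $\partial_su$, we find that every extinction path costs at least
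$$\int\rho'\big[-\log(1-w)-w\big]-\iint\rho'\tilde p\,\partial_su+\int_0^t\mathcal H\,ds,\tag{13}$$
where
$$\mathcal H=\int\rho'\big[w(1-\theta)+(1-w)(1-e^{-\tilde p})\big]\big[RK*(i\theta)-\theta fe^{\tilde p}\big]dx.\tag{14}$$
When $\tilde p=0$, symmetrization shows that $\mathcal H$ equals
$$\mathcal E=\frac R2\iint K(x-y)\,i(x)i(y)\,(\theta(x)-\theta(y))^2\,dx\,dy\ \ge0.$$
Taking $\rho'=\rho$ proves the lower bound. The positivity criterion follows from Lemma 3(c). ∎

A homogeneous population of density $\rho>1/R$ has extinction cost $\rho\log(R\rho)-\rho+1/R$ per unit volume. For $R\le1$ this is at most $h(\rho)$, with equality at $R=1$. One might therefore expect that $S\le H$. This is false, because places of different density tend to die at different speeds and reinfect one another. Khasin et al. [11] studied a related effect of migration between unequal patches.

**Theorem 3.** *Let $d\le3$ and $R=1$. There is $\epsilon_d>0$ such that $S(\rho)\ge(1+\epsilon_d)H(\rho)>0$ for profiles of arbitrarily small entropy.*

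*Proof.* We first construct the profile. Let $\psi(y)=(1-|y|^2)_+^4$. Fix $D\in(0,1]$, let $M$ be large, and put $\kappa=1/(DM^2)$. Functions of $y$ are evaluated at $y=x/M$. On $B_M$, define
$$i=\kappa\psi,\qquad f=K*i,\qquad w=\frac f{1+f},\qquad\rho'=\frac iw=i+\frac if,\qquad\rho=\max(\rho',1).$$
Then $w$ is an equilibrium for $\rho'$.

As $M\to\infty$, Taylor's formula gives $(\rho'-1)/\kappa\to\psi-k_dD\,\nabla^2\psi/\psi$ for $|y|<1$, with a constant $k_d>0$. Near the unit sphere $\psi$ is subharmonic, so $i\le f$ there. Thus $(\rho'-1)/\kappa$ is uniformly bounded above. Using $h(1+v)\le v^2/2$ for $v\ge0$, we obtain
$$\limsup_{M\to\infty}\frac{H(\rho)}{\kappa^2M^d}\le\frac12\int_{|y|<1}\Big(\psi-k_dD\frac{\nabla^2\psi}{\psi}\Big)_+^2=\frac12\int\psi^2+o(D).\tag{15}$$
The last equality, as $D\to0$, follows from dominated convergence and $\int\nabla^2\psi=0$.

The first term of (13) is $(\frac12\int\psi^2+o(1))\kappa^2M^d$. We will choose $\tilde p$ to gain a further $cD\kappa^2M^d$. In what follows, $c$ and $C$ depend only on $d$.

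Fix a cube $Q\subset\{|y|\le\frac12\}$. Since $\psi$ is not constant on $Q$, there are smooth functions $\chi_0\ge0$ and $\chi_1$, supported in $Q$, with
$$\int\chi_0\psi^2=2,\qquad\int\chi_1\psi^2=0,\qquad\int\chi_1\psi^3=-1.$$
Let $m_j=\int\chi_j\psi^2(\theta-\theta^2/2)\,dy$. Along an extinction path, $(m_0,m_1)$ moves from $(1,0)$ to $(0,0)$. Let $\varphi$ be the square of a nonzero smooth function supported in $(\frac14,\frac34)$, so that $|\varphi'|\le C\sqrt\varphi$. For a small $\sigma>0$, set
$$\Psi=\sigma\varphi(m_0)m_1+\sigma^2\int_0^{m_0}\varphi,\qquad g_j=D\frac{\partial\Psi}{\partial m_j},$$
$$g=g_0\chi_0+g_1\chi_1,\qquad\tilde p=g\,i\,(1-\theta).$$
On $Q$ we have $i=w(1+O(\kappa))$, so $p\ge0$ for small $\sigma$. By the chain rule,
$$-\iint\rho'\tilde p\,\partial_su=D\kappa^2M^d\big(\Psi(1,0)-\Psi(0,0)\big)=D\kappa^2M^d\sigma^2\int\varphi.\tag{16}$$

It remains to show that $\mathcal H\ge0$. Write $|g|=|g_0|+|g_1|$. The first bracket in (14), multiplied by $\rho'$, equals $i(1-\theta)(1+g+O(\kappa|g|))$. Split the second bracket as
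$$\big[K*(i\theta)-\theta f\big]-\theta f(e^{\tilde p}-1).$$

In the contribution of the first part, symmetrize the terms containing $1$ and $g$. We have $|g(x)-g(x')|\le C|g|/M$ for $|x-x'|\le r_0$, and $M^{-2}\le\kappa$. By the Cauchy–Schwarz inequality, this contribution is at least $\frac12\mathcal E-C\kappa^3M^d|g|^2$. The second part contributes
$$-\kappa^3M^d\Big(\int g\,\psi^3\theta(1-\theta)^2dy+O(|g|^2+\kappa|g|)\Big).$$

Let $\bar\theta$ be the mean of $\theta$ on $Q$, and let $Y^2=\int_Q(\theta-\bar\theta)^2dy$. Cut $MQ$ into equal cubes of diameter between $r_0/4$ and $r_0/2$. The discrete Poincaré inequality for the averages on these cubes gives
$$\mathcal E\ge c\kappa^2M^{d-2}Y^2=cD\kappa^3M^dY^2.$$
Moreover, $|m_1|\le CY$ and $m_0=1-(1-\bar\theta)^2+O(Y)$. Whenever $\varphi=\varphi(m_0)$ is nonzero, it follows that
$$-\int\chi_1\psi^3\theta(1-\theta)^2\ge\bar\theta(1-\bar\theta)^2-CY\ge c-CY.$$
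Finally, $g_1=D\sigma\varphi$ and $|g_0|\le CD(\sigma\sqrt\varphi\,Y+\sigma^2\varphi)$. Together, these estimates give
$$\frac{\mathcal H}{D\kappa^3M^d}\ge cY^2+c\sigma\varphi-C\sigma\sqrt\varphi\,Y-C(\sigma+\kappa)\sigma\varphi.$$
The right side is nonnegative for a small $\sigma$ depending only on $d$, and for all large $M$.

Now fix $D$ so small that the gain in (16) exceeds the error in (15). Then $S(\rho)\ge(1+\epsilon_d)H(\rho)$ for all large $M$. The entropy is positive because $0<S\le2H$. It is $O(M^{d-4})$, so it tends to zero when $d\le3$. ∎

## IV. Analysis of Extinction in the Whole Network

In this section, we optimize over the profiles that occur in the RGG. Define
$$\Lambda(\alpha)=\sup_{H(\rho)\le1/\alpha}\mu(\rho),\qquad\gamma(R,\alpha)=\alpha\sup_{H(\rho)\le1/\alpha}S_R(\rho),\tag{17}$$
where the profiles may be supported on balls of any radius. Constant profiles on large balls show that $\Lambda\ge1$.

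We work on the events of Lemma 1(b). By (2) and the superlinear growth of $h$, every unit cube contains at most $CN$ nodes. For the same reason, the configuration seen from any sequence of centers has a subsequence that converges locally to a density. By lower semicontinuity, (2) passes to these limits. We can raise a limiting density to its maximum with $1$ by adding nodes, and this does not increase its entropy.

### A. Limit of the Spectral Radius

**Theorem 4.** *Under (1), $\lambda_{\max}/N\to\Lambda(\alpha)<\infty$ in probability. If $d\le3$, then $\Lambda(\alpha)>1$ for every $\alpha$. If $d\ge4$, there is $\alpha_d\in(0,\infty)$ such that $\Lambda(\alpha)=1$ if and only if $\alpha\ge\alpha_d$.*

*Proof.* The lower bound on $\lambda_{\max}$ follows from Lemmas 1(a) and 3(a). Since degrees are $O(N)$, it also shows that $\Lambda<\infty$.

For the upper bound, restrict a nonnegative principal eigenvector to a ball of radius $L$, and average over the center of the ball. Among the balls containing one endpoint of an edge, a fraction at least $1-C/L$ contains both. Hence $(1-C/L)\lambda_{\max}$ is at most the largest spectral radius of such a ball. By compactness and Lemma 3(a), the latter is at most $(\Lambda+o(1))N$. Let $L\to\infty$.

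For $d\le3$, the profiles of Theorem 3 have $\mu>1$, by Theorem 2.

For $d\ge4$, we use a Birman–Schwinger argument. Suppose that $\mu(\rho)>1$. Let $\phi\ge0$ be the principal eigenfunction of $\phi\mapsto K*(\rho\phi)$ on $B_L$, and let $W=(\rho-1)1_{B_L}$. Then $\phi\le K*\phi+K*(W\phi)$. Iterate this inequality, using the random walk estimate
$$\sum_{j\ge1}K^{*j}(x)\le G(x):=C(1+|x|^2)^{1-d/2}.$$
The result is $\phi\le G*(W\phi)$. Put $W_1=W1_{\{W\le1\}}$ and $W_2=W-W_1$. The kernel $G$ is bounded and positive definite. The Hardy–Littlewood–Sobolev and Hölder inequalities therefore give
$$0<\int W\phi^2\le2\sum_{j=1}^2\langle W_j\phi,G*(W_j\phi)\rangle\le C\big(\|W_1\|_{d/2}+\|W_2\|_1\big)\int W\phi^2.$$
Since $d/2\ge2$, both $\int W_1^{d/2}$ and $\int W_2$ are at most $CH(\rho)$. Thus $H(\rho)\ge c$, and $\Lambda(\alpha)=1$ for large $\alpha$.

A sufficiently dense ball shows that $\Lambda(\alpha)>1$ for small $\alpha$. The function $\Lambda$ is nonincreasing. The set where it exceeds $1$ is open, as one sees by shrinking $\rho-1$ slightly. This set is therefore an interval $(0,\alpha_d)$. ∎

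### B. The Extinction Exponent

**Theorem 5.** *Assume (1) and (3), with $R\ne1$. Infect each node of the RGG independently with a fixed probability in $(0,1]$, and let $T_n$ be the extinction time. Then*
$$\frac{\log T_n}{\log n}\to\gamma(R,\alpha)\quad\text{in probability}.$$
*The exponent has the following properties.*

*(a) If $R>1$, then $\gamma=\infty$.*

*(b) If $R<1$, then $\gamma\le2$, and $\gamma>0$ if and only if $R\Lambda(\alpha)>1$.*

*(c) If $d\le3$, then $\lim_{R\uparrow1}\gamma(R,\alpha)\ge1+\epsilon_d$ for every $\alpha$.*

*Proof.* We begin with the properties of $\gamma$. Part (b) follows from Theorem 2. For (a) and (c), place copies of a profile on disjoint balls, and fill the rest of a larger ball with density $1$. The entropies add, and (9) applies. If $R>1$, the constant profile $1$ on a large ball has $H=0$ and $S>0$, which proves (a). For (c), use $\lfloor1/(\alpha H(\rho))\rfloor$ copies of a profile from Theorem 3. Let $R\uparrow1$, using the continuity of $S_R$, and then let $H(\rho)\to0$.

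We next prove the lower bound on $T_n$. Let $H(\rho)\le1/\alpha$. Lemma 1(a) supplies a ball whose nodes converge to $\rho$, and w.h.p. a positive fraction of them is initially infected. Theorem 1 gives $T_n\ge n^{\alpha S(\rho)-o(1)}$.

For the upper bound, let $R<1$ and $R_1=(1+R)/2$. Call a node *heavy* if $\beta\deg x>R_1$. By Jensen's inequality, the neighborhood of a heavy node carries entropy at least $h(R_1/R)-o(1)$. By (2), the heavy nodes in any ball of radius $\log^3n$ can therefore be covered by a bounded number of balls of radius $3r_0$. We claim that, uniformly over balls $\mathcal B$ of radius $\log^3n$,
$$\tau(\mathcal B)\le n^{\gamma+o(1)}.\tag{18}$$

It suffices to prove (18) along a subsequence of any sequence of configurations and balls. We may then assume that:

- the heavy nodes of $\mathcal B$ lie within a fixed distance of centers $z_1,\dots,z_k$, with $k\ge0$ fixed;
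- the distances between these centers tend to infinity;
- the configuration seen from each $z_j$ converges locally to a density.

Let $\rho_j$ be the maximum of the $j$-th density and $1$. By (2), $\sum_j\int_{\mathbb R^d}h(\rho_j)\le1/\alpha$.

Fix $\varepsilon>0$. Choose $L_1$ large, then a time $t$ that works in Lemma 5(ii) for every $\rho_j$, and only then a large $L$. Run the process on $\mathcal B$ from full infection until time $\log^2n$. By Lemma 2(a), with probability at least $1/2$, at most $2\varepsilon N$ nodes outside the balls $z_j+B_{L_1}$ are infected. Extinction occurs within a further time $t$ if all the following decreasing events occur.

1. These outside nodes are silenced. This has probability at least $e^{-C\varepsilon N}$.

2. For each $j$, the process confined to $z_j+B_L$ and started from all of $z_j+B_{L_1}$ dies by time $t$. Adding nodes to reach the density $\rho_j$ only lowers this probability. By Lemma 5(ii) and Theorem 1, it is at least $\exp\big(-N[S(\rho_j1_{B_L})+C\varepsilon]\big)$.

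3. For each $j$, that confined process attempts no transmission out of $z_j+B_L$ before time $t$. By Lemma 2(a), the expected number of attempts is at most $CtNL^de^{-c(L-L_1)}$. This is at most $\varepsilon N$ for large $L$, because $t$ does not depend on $L$. Given the confined process, the number of attempts is Poisson. By Jensen's inequality, it is zero with probability at least $e^{-\varepsilon N}$.

Harris' inequality and (4) now give
$$\frac{\log\tau(\mathcal B)}N\le\sum_jS(\rho_j1_{B_L})+C\varepsilon+o(1)\le\frac\gamma\alpha+C\varepsilon+o(1).$$
The last step combines the $k$ profiles into one, using (9). This proves (18).

Finally, let $\mathcal B$ be centered at a node $x$. It contains a concentric annulus of width $\log^2n$ with no heavy node. Apply Lemma 2(a) to the process confined within the outer boundary of this annulus. The infection started at $x$ leaves $\mathcal B$ before time $n^3$ with probability at most $Cn^4e^{-c\log^2n}$. By (4) and (18), it survives inside $\mathcal B$ until time $n^{\gamma+\varepsilon}\le n^3$ with probability smaller than any power of $1/n$. Additivity and a union bound over $x$ give $T_n\le n^{\gamma+\varepsilon}$ w.h.p. ∎

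When $R\Lambda(\alpha)<1$, Theorem 4 can be combined with the estimate $\mathbb E|\xi_t|\le ne^{(\beta\lambda_{\max}-1)t}$ of [3]. It gives $T_n\le(1+o(1))\log n/(1-R\Lambda)$ w.h.p. The recovery times of the initially infected nodes give $T_n\ge(1-o(1))\log n$. This completes the table in Section I.

### C. Connectivity Radius Design

We return to the design problem of [1], and restore the recovery rate $\delta$. Under (1) and (3), the parameter $R$ is the limit of $\beta nV^{(d)}r^d/\delta$. There are two design conditions:
$$r<\Big(\frac{\delta}{\beta\,\Lambda(\alpha)V^{(d)}n}\Big)^{1/d}\tag{19}$$
and
$$r<\Big(\frac{\delta}{\beta\,V^{(d)}n}\Big)^{1/d}.\tag{20}$$
Here, satisfying or violating a condition means doing so by a fixed factor.

If (19) is satisfied, the infection disappears in logarithmic time. If it is violated, the infection lasts at least a positive power of $n$. If (20) is satisfied, the infection lasts at most $n^{2+o(1)}$ mean recovery times. If it is violated, no polynomial bound holds. The two conditions coincide exactly when $d\ge4$ and $\alpha\ge\alpha_d$.

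Theorem 4 also corrects the bound $\lambda_{\max}<c_dnr^d$ proposed in [1], where $c_1=1.9192$ was fitted from low-order moments. The limiting constant is $V^{(d)}\Lambda(\alpha)$. It depends on $\alpha$, and for $d=1$ it is strictly larger than $2$.

## V. Conclusions

We have determined the polynomial order of the SIS extinction time on RGGs with mean degree asymptotic to $\alpha\log n$, for every $R\ne1$. The spectral threshold marks the end of logarithmic extinction, and the mean-degree threshold marks the end of polynomial extinction. Between them, the lifetime is set by rare dense regions and has the exponent (17). This exponent is at most $2$, and for $d\le3$ it exceeds $1$ near the upper threshold. Our results do not cover $R=1$ or mean degrees of order smaller than $\log n$. The exact value of $\lim_{R\uparrow1}\gamma(R,\alpha)$ for $d\le3$ remains open.

## References

[1] V. M. Preciado and A. Jadbabaie, "Spectral analysis of virus spreading in random geometric networks," *Proc. IEEE Conference on Decision and Control*, 2009.

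[2] Y. Wang, D. Chakrabarti, C. Wang, and C. Faloutsos, "Epidemic spreading in real networks: An eigenvalue viewpoint," *Proc. IEEE Symposium on Reliable Distributed Systems*, 2003.

[3] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[4] L. Ménard and A. Singh, "Percolation by cumulative merging and phase transition for the contact process on random graphs," arXiv:1502.06982.

[5] V. H. Can, "Super-exponential extinction time of the contact process on random geometric graphs," arXiv:1506.02373.

[6] B. Schapira and D. Valesin, "Exponential rate for the contact process extinction time," arXiv:1806.04491.

[7] A. J. Noest, "Power-law relaxation of spatially disordered stochastic cellular automata and directed percolation," *Phys. Rev. B*, vol. 38, 1988.

[8] T. Vojta, "Rare region effects at classical, quantum and nonequilibrium phase transitions," *J. Phys. A*, vol. 39, 2006.

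[9] H. K. Lee, P.-S. Shim, and J. D. Noh, "Epidemic threshold of the susceptible-infected-susceptible model on complex networks," *Phys. Rev. E*, vol. 87, 2013.

[10] D. Clancy, "Persistence time of SIS infections in heterogeneous populations and networks," *J. Math. Biol.*, vol. 77, 2018.

[11] M. Khasin, B. Meerson, E. Khain, and L. M. Sander, "Minimizing the population extinction risk by migration," *Phys. Rev. Lett.*, vol. 109, 2012.

[12] M. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[13] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*, Springer, 1999.

[14] J.-F. Delmas, D. Dronnier, and P.-A. Zitt, "An infinite-dimensional metapopulation SIS model," *J. Differential Equations*, vol. 313, 2022.

[15] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
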